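\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Constrained Monotonic Networks with Freely Chosen Activations\\ Need $(\log 1/\eps)^{\Theta(k)}$ Weights for $k\ge 3$ Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with non-negative weights is monotone by construction, and its limitations have repeatedly been overcome by changing the activation function. We ask how far this can go. If every neuron may choose its own non-decreasing activation, an unconstrained network of fixed size approximates every continuous function of $k$ variables. We prove that, for fixed $k\ge3$ and $\eps\to0$, a constrained network needs $(\log 1/\eps)^{\Theta(k)}$ weights in the worst case to approximate a monotone $1$-Lipschitz function uniformly within $\eps$. The exponent lies between $\lfloor (k-1)/2\rfloor$ and $k-1$. The lower bound holds at any depth, and even for networks whose units are arbitrary monotone functions of two variables. For such networks and $k=3$ it is sharp up to a factor $\log\log(1/\eps)$. As a consequence we settle the monotone form of Hilbert's thirteenth problem: some smooth monotone function of three variables is not a finite superposition of monotone functions of two. The same holds for $2r-1$ and $r$ variables, for every $r\ge2$. Finally, we show that the cost is not peculiar to sign constraints. Any architecture that is monotone for all values of its $O(\log 1/\eps)$-bit parameters, and approximates all these functions, must read $(\log 1/\eps)^{\Omega(k)}$ parameters for some prediction.
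\end{abstract}

\noindent\textbf{Keywords:} monotonicity $\cdot$ deep learning $\cdot$ superpositions $\cdot$ lower bounds

\section{Introduction}

Models used in lending, medicine and law are often required to respond monotonically to some of their features. The number of such features is usually small. In the three benchmarks of Runje and Shankaranarayana \cite{RS} it is four, eight and five. There are two ways to meet the requirement:
\begin{enumerate}
\item Monotonicity by construction: every setting of the parameters gives a monotone model \cite{AW,Sill,DV,RS}.
\item Monotonicity by training: the parameters are projected, regularized or checked until the model is monotone \cite{You,Liu,Siv}.
\end{enumerate}

The first is the more convenient, and its simplest form is a network with non-negative weights. With ReLU alone such a network is convex. The remedy in \cite{RS} is to add the point reflection of ReLU, and later work has offered further activations \cite{Sartor,MKAN}. This suggests that the sign constraint might cost nothing once the right units are found.

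That hope has a precise form. By Kolmogorov's theorem, an unconstrained network with well-chosen activations reaches every accuracy with a number of weights that depends only on the number of inputs. Is the same true of constrained networks and monotone targets? If it is not, do richer monotone units help, such as max--min pooling or small lattices?

The main result of this paper answers both questions in the negative and finds the order of growth, up to a constant factor in the exponent. Fix $k\ge3$. The targets are the monotone $1$-Lipschitz functions on $[0,1]^k$, the error is uniform, and $\eps$ is sufficiently small. Throughout, logarithms have base two and
\[
\beta=\lceil\log(1/\eps)\rceil,\qquad \kappa=\lfloor (k-1)/2\rfloor .
\]
Our contributions are the following. None of them uses a complexity-theoretic assumption.
\begin{enumerate}
\item We prove that some target needs $\Omega((\beta/\log\beta)^{\kappa})$ non-negative weights, whatever the depth and the non-decreasing activations. With freely chosen activations $O(\beta^{k-1})$ weights suffice (Corollary~\ref{cor:weights}).
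\item We prove the same lower bound for networks of arbitrary monotone units with two inputs, and extend it to units with $r$ inputs at the loss of a factor $\beta^{r-2}$. For $k=3$ and $r=2$ the optimal size is $\beta^{1-o(1)}$ (Theorem~\ref{thm:main}).
\item For every $r\ge2$, we obtain a $C^\infty$ monotone function of $2r-1$ variables that is not a finite superposition of monotone functions of $r$ variables, even discontinuous ones (Corollary~\ref{cor:hilbert}).
\item We prove that every architecture with $w$-bit parameters that is monotone by construction and approximates all targets reads $\Omega((\beta/\log(\beta w))^{\kappa})$ parameters for some prediction (Theorem~\ref{thm:probe}).
\end{enumerate}
The lower bounds are the new part. The upper bounds adapt known constructions.

\section{Related work}

\subsection{Activation functions}

Constrained networks are universal with sigmoids \cite{DV}, with three hidden layers of threshold units \cite{MR}, and with three hidden layers whose activations saturate on alternating sides \cite{Sartor}. The last result covers ReLU and its reflection. Monotone Kolmogorov--Arnold networks learn the activations themselves \cite{MKAN}. For a fixed piecewise linear activation, size lower bounds follow from the VC dimension, with or without sign constraints \cite{Yar}. For general activations no such bound is available, since unconstrained networks of fixed size can be universal \cite{MP}.

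\subsection{Monotonicity by construction}

Mikulincer and Reichman \cite{MR} separate constrained from unconstrained threshold networks exponentially, and Hertrich and Loho \cite{HL} prove exponential lower bounds for monotone maxout networks. For arbitrary monotone units, exponential lower bounds go back to Pudl\'ak \cite{Pud} and to Haken and Cook \cite{HC}, under the name of monotone real circuits. All these bounds grow with the number of inputs and give only a constant when it is fixed.

The closest work is that of Hrube\v{s} and Pudl\'ak \cite{HP}. In a monotone real circuit on $n$ Boolean inputs, they simulate a $k$-ary gate by $O(n^{k-2})$ binary gates, or by $O(n^{k-1})$ unary gates and additions. Our upper bounds for networks are essentially theirs, with $\beta$ in place of $n$. Our lower bound shows that simulating a single gate on a grid requires an exponent linear in $k$, and that their exponent for binary gates is optimal when $k=3$.

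\subsection{Monotonicity by training and repair}

Lattice models \cite{You} read few parameters per prediction, but are monotone only while inequalities between their parameters are maintained. A local filter instead repairs an arbitrary table at prediction time. Filters with $\beta^{O(k)}$ lookups are known \cite{SS}; see also \cite{GLT}. Lower bounds are known for non-adaptive filters on grids \cite{BG} and for adaptive filters on the Boolean cube \cite{AJ}. In those works the stored object is the table of the function. Theorem~\ref{thm:probe} allows any encoding and adaptive access.

\subsection{Universal approximation and superpositions}

The continuous form of Hilbert's thirteenth problem asks whether every continuous function of three variables is a superposition of continuous functions of two. Arnold and Kolmogorov \cite{Arn,Kol} showed that it is. Vitushkin \cite{Vit} showed that this fails when the units must be as smooth as the target. We assume no regularity of the units, only monotonicity.

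Our tools come from geometric data structures. Lemma~\ref{lem:net} is Faure's point set \cite{Fau}, used in the manner of Chazelle \cite{Cha} and of Afshani, Arge and Larsen \cite{AAL}. Lemma~\ref{lem:cover} is a weak form of shallow cuttings for orthants \cite{Mat,Afs}, combined with a range tree. Fixing frequently read memory cells in rounds is a familiar device in cell-probe lower bounds \cite{PV}. The new step is to compare two networks built for different targets, and to show that each monotone unit can explain only a few of their disagreements.

\section{The size of constrained networks}

It helps to see first what a single negative weight can do. Kolmogorov's theorem \cite{Kol} writes every continuous $f$ on $[0,1]^k$ as
\[
f(z)=\sum_{j=1}^{2k+1}\Phi_j(s_j),\qquad s_j=\sum_{i=1}^k\varphi_{ij}(z_i),
\]
where all functions are continuous and the $\varphi_{ij}$ are increasing. Approximate the $\Phi_j$ by Lipschitz functions $\Psi_j$, with common Lipschitz constant $\Lambda$. Then $f$ is approximated by
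\begin{equation}\label{eq:kol}
\sum_j\bigl(\Psi_j(s_j)+\Lambda s_j\bigr)-\Lambda\sum_j s_j .
\end{equation}
This network has non-decreasing activations and $O(k^2)$ weights at every accuracy, and only one weight is negative. We show that this weight cannot be removed.

\subsection{Constrained networks and monotone units}

Vectors are compared coordinatewise, and a function is \emph{monotone} if $z\le z'$ implies $f(z)\le f(z')$. Let $\M_k$ be the set of monotone functions $[0,1]^k\to[0,1]$ that are $1$-Lipschitz in the maximum norm. An \emph{$\eps$-approximation} of $f$ is a function $g$ with $|f-g|\le\eps$ on $[0,1]^k$. The letters $c,C$ denote positive constants that depend only on $k$.

\begin{definition}[Constrained network]
A \emph{constrained network} is a sequence of neurons $\rho(\sum_i w_ih_i+b)$. Here the $h_i$ are inputs or earlier neurons, $w_i\ge0$, $b\in\R$, and $\rho$ is a non-decreasing function chosen separately for each neuron. The last neuron is the output. The \emph{size} is the number of non-zero weights.
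\end{definition}

\begin{definition}[Monotone $r$-ary network]
A \emph{monotone $r$-ary network} is a sequence of units $\Phi(h_1,\dots,h_r)$. Here the $h_i$ are inputs or earlier units, not necessarily distinct, and $\Phi$ is a real function, monotone on its domain, chosen separately for each unit. The last unit is the output. The \emph{size} is the number of units.
\end{definition}

A neuron with $p$ non-zero weights is a chain of at most $p$ binary units. So a constrained network of size $W\ge1$ is a monotone binary network of size at most $W$. Max--min pooling also consists of binary units, and a monotone lattice on $r$ features is one $r$-ary unit.

\subsection{A family of hard targets}\label{sec:hard}

The targets are built from points and boxes. A \emph{box} is a product of integer intervals, and an \emph{incidence} is a pair $(x,y)$ with the point $x$ in the box $y$. Put $m=\kappa+1$. For an integer $w\ge1$, which equals $1$ except in Theorem~\ref{thm:probe}, set
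\[
b=\lceil4k\log(\beta w)\rceil,\quad q=2^b,\quad n=\lfloor\beta/(3b)\rfloor,\quad N=q^n,\quad D=\binom{n+\kappa-1}{\kappa},\quad a=\frac{N}{8q}.
\]
We assume $n\ge3$. Then $a$ is an integer, $N\le2^{\beta/3}$, and
\begin{equation}\label{eq:par}
2\eps<N^{-2},\qquad q\ge(\beta w)^{4k},\qquad c\Bigl(\frac{\beta}{\log(\beta w)}\Bigr)^{\kappa}\le D\le\beta^{(k-1)/2}.
\end{equation}

\begin{lemma}\label{lem:net}
There are a set $X\subseteq\{0,\dots,N-1\}^m$ of $N$ points and a set $Y$ of $DN/q$ boxes such that:
\begin{itemize}
\item every box contains exactly $q$ points of $X$, and every point of $X$ lies in exactly $D$ boxes;
\item any $\ell$ boxes have at most $|S|+\ell^2/2$ incidences with a set $S\subseteq X$.
\end{itemize}
\end{lemma}

To each $x\in X$ and each $y=\prod_i[l_i,u_i]\in Y$ we attach a \emph{test input} in $[0,1]^k$ and a \emph{level}:
\begin{align*}
z(x)&=\tfrac1N(x_1,\dots,x_m,\;N-x_1,\dots,N-x_{m-1}), & \lambda(x)&=(x_m+1)/N^2,\\
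z(y)&=\tfrac1N(u_1,\dots,u_m,\;N-l_1,\dots,N-l_{m-1}), & \lambda(y)&=l_m/N^2 .
\end{align*}
When $k$ is even we append a zero to the test inputs. By definition,
\begin{equation}\label{eq:inc}
x\in y\iff z(x)\le z(y)\ \text{ and }\ \lambda(x)>\lambda(y).
\end{equation}
Think of $x$ as the demand $f(z(x))\ge\lambda(x)$ and of $y$ as the demand $f(z(y))\le\lambda(y)$. The two demands contradict monotonicity exactly when $x\in y$.

For a list $I\in X^a$ define
\[
f_I(z)=\max\Bigl\{0,\ \max_{x\in I}\bigl(\lambda(x)-\max_i\,(z_i(x)-z_i)_+\bigr)\Bigr\}.
\]
A box \emph{misses} $I$ if it contains no entry of $I$.

\begin{lemma}\label{lem:target}
Every $f_I$ belongs to $\M_k$. Let $g_I$ and $g_J$ be $\eps$-approximations of $f_I$ and $f_J$. If $x\in I$, $y$ misses $J$ and $\lambda(x)>\lambda(y)$, then $g_I(z(x))>g_J(z(y))$.
\end{lemma}

Call a family $\I\subseteq X^a$ \emph{large} if $|\I|\ge2^{-a/8}N^a$.

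\begin{lemma}\label{lem:large}
Let $\I$ be large, let $A$ be the set of points that occur in its lists, and let $J\in\I$. Then at least $\frac34DN$ incidences $(x,y)$ have $x\in A$ and $y$ missing $J$.
\end{lemma}

\subsection{Building networks from monotone units}

A monotone unit can hold an unlimited amount of information. The next lemma lets us replace it by a short sketch. In the grid $\{0,\dots,2^L-1\}^s$, call a product of intervals a \emph{region}, and call a set $\{v:v\ge p\}$ an \emph{orthant}.

\begin{lemma}\label{lem:cover}
Let $s\ge3$, $L\ge1$ and $1\le K\le M$, and let $B$ be a list of at most $M$ grid points. There is a family of $O_s((M/K)L^{s-2})$ regions such that:
\begin{itemize}
\item each region contains at most $K$ entries of $B$;
\item each orthant that contains no entry of $B$ is covered by at most $L^{s-3}$ of the regions.
\end{itemize}
\end{lemma}

Monotonicity of an $r$-ary unit says that certain orthants in dimension $r+1$ are empty. If the networks for the $f_I$ are small, a large family of them have the same sketch. These networks disagree on most of the $DN$ incidences. Each disagreement can be traced to one region of one unit, and the regions of a binary unit account for little more than $N$ incidences. This gives the main theorem.

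\begin{theorem}\label{thm:main}
Let $k\ge3$ and $2\le r\le k$. Let $W_{k,r}(\eps)$ be the least $W$ such that every $f\in\M_k$ has an $\eps$-approximation by a monotone $r$-ary network of size at most $W$. For all sufficiently small $\eps$,
\[
c\,\beta^{2-r}\Bigl(\frac{\beta}{\log\beta}\Bigr)^{\kappa}\ \le\ W_{k,r}(\eps)\ \le\ C\beta^{k-r}.
\]
In particular, $c\beta/\log\beta\le W_{3,2}(\eps)\le C\beta$. The upper bound holds with continuous units.
\end{theorem}

\begin{corollary}\label{cor:weights}
Let $k\ge3$ and let $\eps$ be sufficiently small. Some $f\in\M_k$ has no $\eps$-approximation by a constrained network of size less than $c(\beta/\log\beta)^{\kappa}$. Every $f\in\M_k$ has one of size at most $C\beta^{k-1}$, with continuous activations that depend on $f$ and $\eps$.
\end{corollary}

\begin{corollary}\label{cor:hilbert}
For every $r\ge2$ there is a monotone $C^\infty$ function on $[0,1]^{2r-1}$ that is not computed by any monotone $r$-ary network. It is not even a uniform limit of such networks of bounded size.
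\end{corollary}

\subsection{Other architectures}

One could abandon networks of monotone units and look for some other parametrization. The following definition puts no limit on the number of parameters or on the computation performed with them.

\begin{definition}[Architecture]
An \emph{architecture with $w$-bit parameters} is a family of functions $g_\theta:[0,1]^k\to\R$ indexed by $\theta\in(\{0,1\}^w)^P$, for some $P$. It is \emph{monotone by construction} if every $g_\theta$ is monotone. It \emph{reads $t$ parameters} if for every $z$ some deterministic procedure finds $g_\theta(z)$, for every $\theta$, by inspecting at most $t$ entries of $\theta$, chosen adaptively.
\end{definition}

A plain lookup table approximates all of $\M_k$ and reads one parameter, but it is not monotone by construction.

\begin{theorem}\label{thm:probe}
Let $k\ge3$, $w\ge1$, and let $\eps$ be sufficiently small. Suppose that an architecture with $w$-bit parameters is monotone by construction, reads $t$ parameters, and contains an $\eps$-approximation of every $f\in\M_k$. Then
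\[
t\ \ge\ c\Bigl(\frac{\beta}{\log(\beta w)}\Bigr)^{\kappa}.
\]
For $w\ge\beta+1$ there is such an architecture with $t=(\beta+2)^k$.
\end{theorem}

Taking absolute values enforces a sign constraint one weight at a time \cite{RS}. Theorem~\ref{thm:probe} shows that, with parameters of this precision, the inequalities of a fine lattice in three or more features have no comparably local reparametrization.

\section{Comparison of the bounds}

Table~\ref{tab} collects the results. For $k\ge4$ the lower and upper exponents do not meet, and for large $k$ they differ by a factor of about two. We do not know which is closer to the truth. A similar gap appears in dominance range reporting \cite{AAL}.

The lower bounds concern the worst target in the uniform norm, and that target is found by counting. For one fixed activation such as ReLU the required size can be far larger. What the bounds measure is the part of the cost that no choice of activation removes.

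\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Model & Cost & Lower bound & Upper bound\\
\midrule
One negative weight, as in \eqref{eq:kol} & weights & & $k^2$\\
Constrained network & weights & $(\beta/\log\beta)^{\kappa}$ & $\beta^{k-1}$\\
Monotone binary network & units & $(\beta/\log\beta)^{\kappa}$ & $\beta^{k-2}$\\
Monotone $r$-ary network & units & $\beta^{2-r}(\beta/\log\beta)^{\kappa}$ & $\beta^{k-r}$\\
\midrule
Lookup table, no guarantee & parameters read & & $1$\\
Monotone by construction & parameters read & $(\beta/\log\beta)^{\kappa}$ & $\beta^{k}$\\
\bottomrule
\end{tabular}
\caption{Cost of $\eps$-approximating $\M_k$ for fixed $k\ge3$, up to constant factors. Activations and units are freely chosen. In the last two rows $w=\beta+1$.}
\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{Afs} P. Afshani. On dominance reporting in 3D. \emph{ESA}, 2008.
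\bibitem{AAL} P. Afshani, L. Arge, K. G. Larsen. Higher-dimensional orthogonal range reporting and rectangle stabbing in the pointer machine model. \emph{SoCG}, 2012.
\bibitem{AW} N. Archer, S. Wang. Application of the back propagation neural network algorithm with monotonicity constraints for two-group classification problems. \emph{Decision Sciences} 24, 1993.
\bibitem{Arn} V. I. Arnold. On functions of three variables. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.
\bibitem{AJ} P. Awasthi, M. Jha, M. Molinaro, S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. \emph{RANDOM}, 2012.
\bibitem{BG} A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova, D. Woodruff. Lower bounds for local monotonicity reconstruction from transitive-closure spanners. \emph{SIAM J. Discrete Math.} 26, 2012.
\bibitem{Cha} B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. \emph{J. ACM} 37, 1990.
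\bibitem{DV} H. Daniels, M. Velikova. Monotone and partially monotone neural networks. \emph{IEEE Trans. Neural Networks} 21, 2010.
\bibitem{Fau} H. Faure. Discr\'epance de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension $s$). \emph{Acta Arith.} 41, 1982.
\bibitem{GLT} E. Gergatsouli, B. Lucier, C. Tzamos. Black-box methods for restoring monotonicity. arXiv:2003.09554.
\bibitem{HC} A. Haken, S. Cook. An exponential lower bound for the size of monotone real circuits. \emph{J. Comput. System Sci.} 58, 1999.
\bibitem{HL} C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
\bibitem{HP} P. Hrube\v{s}, P. Pudl\'ak. A note on monotone real circuits. \emph{Inform. Process. Lett.} 131, 2018.
\bibitem{Kol} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.
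\bibitem{MKAN} M. Krasnov, B. Bertalani\v{c}, C. Fortuna. Monotonic Kolmogorov--Arnold networks: a theoretical and empirical study of monotonicity as an inductive bias. arXiv:2606.17886.
\bibitem{Liu} X. Liu, X. Han, N. Zhang, Q. Liu. Certified monotonic neural networks. \emph{NeurIPS}, 2020.
\bibitem{MP} V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25, 1999.
\bibitem{Mat} J. Matou\v{s}ek. Reporting points in halfspaces. \emph{Comput. Geom.} 2, 1992.
\bibitem{MR} D. Mikulincer, D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.
\bibitem{PV} M. P\u{a}tra\c{s}cu, E. Viola. Cell-probe lower bounds for succinct partial sums. \emph{SODA}, 2010.
\bibitem{Pud} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symbolic Logic} 62, 1997.
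\bibitem{RS} D. Runje, S. M. Shankaranarayana. Constrained monotonic neural networks. arXiv:2205.11775.
\bibitem{SS} M. Saks, C. Seshadhri. Local monotonicity reconstruction. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{Sartor} D. Sartor, A. Sinigaglia, G. A. Susto. Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations. \emph{ICML}, 2025.
\bibitem{Sill} J. Sill. Monotonic networks. \emph{NIPS}, 1997.
\bibitem{Siv} A. Sivaraman, G. Farnadi, T. Millstein, G. Van den Broeck. Counterexample-guided learning of monotonic neural networks. \emph{NeurIPS}, 2020.
\bibitem{Vit} A. G. Vitushkin. On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR} 95, 1954.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{You} S. You, D. Ding, K. Canini, J. Pfeifer, M. Gupta. Deep lattice networks and partial monotonic functions. \emph{NIPS}, 2017.
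\end{thebibliography}

\appendix
\section{Detailed proofs}

\subsection{The hard targets}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Identify the field $\mathbb F_q$ with the digits $0,\dots,q-1$, and choose distinct $\alpha_1,\dots,\alpha_m\in\mathbb F_q$. Expand a polynomial $p$ of degree less than $n$ at each $\alpha_i$ as $p(T)=\sum_{j<n}c_{ij}(T-\alpha_i)^j$. Associate with $p$ the point whose $i$-th coordinate has base-$q$ digits $c_{i0},\dots,c_{i,n-1}$, most significant first. These $N$ points form $X$.

A box of $Y$ is obtained by choosing non-negative integers $\sigma_1,\dots,\sigma_m$ with sum $n-1$ and prescribing the leading $\sigma_i$ digits of coordinate $i$, for every $i$. There are $D$ choices of $\sigma$, and the boxes with a given $\sigma$ partition the grid. So each point lies in $D$ boxes. By the Chinese remainder theorem, a box prescribes $p$ modulo $\prod_i(T-\alpha_i)^{\sigma_i}$. This modulus has degree $n-1$, so the box contains exactly $q$ points of $X$. Hence $|Y|=DN/q$.

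Two boxes with $\sigma\ne\sigma'$ together prescribe $p$ modulo a polynomial of degree $\sum_i\max(\sigma_i,\sigma_i')\ge n$. Therefore any two boxes share at most one point of $X$. If $x$ lies in $d_x$ of $\ell$ given boxes, then
\[
\sum_{x\in S}d_x\le\sum_{x\in S}\Bigl(1+\binom{d_x}{2}\Bigr)\le|S|+\binom{\ell}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
The function $f_I$ is a maximum of monotone $1$-Lipschitz functions and has values in $[0,1/N]$. For $x\in I$ we have $f_I(z(x))\ge\lambda(x)$.

Let $y$ miss $J$ and let $x'\in J$. By \eqref{eq:inc}, either $\lambda(x')\le\lambda(y)$, or $z_i(x')-z_i(y)\ge1/N\ge\lambda(x')$ for some $i$. In both cases the term of $x'$ in $f_J(z(y))$ is at most $\lambda(y)$. So $f_J(z(y))\le\lambda(y)$. Distinct levels differ by at least $N^{-2}>2\eps$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
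From $|A|^a\ge|\I|$ we get $|A|\ge2^{-1/8}N\ge\frac78N$. So at most $DN/8$ of the $DN$ incidences have $x\notin A$. At most $aD$ boxes contain an entry of $J$, and they have at most $aDq=DN/8$ incidences.
\end{proof}

\subsection{Covering empty orthants}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
If $B$ is empty, take the whole grid as the only region. Otherwise draw $\lceil2sLM/K\rceil$ entries of $B$ independently and uniformly. A region with more than $K$ entries is missed with probability at most $e^{-2sL}$, and there are at most $2^{2sL}$ regions. So some set $R$ of $O_s(LM/K)$ points of $B$ meets every such region.

Call a region \emph{free} if it contains no point of $R$. It suffices to prove the following for every set $R$:
\begin{quote}
There are $O_s((|R|+1)L^{s-3})$ free regions such that every free orthant is covered by at most $L^{s-3}$ of them.
\end{quote}

Let $s=3$. Insert the points of $R$ in order of decreasing third coordinate, and project them to the first two coordinates. At each moment call a point $p$ of the planar grid \emph{open} if no inserted point is $\ge p$. The open points form an upper set, whose only minimal point is initially $(0,0)$.

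Suppose that $p$ becomes a minimal open point when $v$ is inserted. Then, for some unit vector $e_i$, the point $p-e_i$ was open before and is no longer open. Thus $p-e_i\le v$ and $p\not\le v$, which forces $p_i=v_i+1$. An antichain in the plane has at most one point with a given $i$-th coordinate. So each insertion creates at most two minimal open points, and at most $2|R|+1$ ever appear.

For each of these points $p$, take the largest free orthant whose corner has the form $(p,p_3)$, if there is one. Now consider any free orthant, with corner $(p',p_3')$. At the moment when exactly the points with third coordinate at least $p'_3$ have been inserted, $p'$ is open, so $p'\ge p$ for some minimal open $p$. The orthant with corner $(p,p'_3)$ is free. Hence the given orthant lies in the one chosen for $p$.

Let $s>3$. The \emph{slab} of a dyadic interval is the set of grid points whose last coordinate lies in it. Call a dyadic interval \emph{relevant} if it is the whole axis or the slab of its parent meets $R$. There are at most $1+2|R|L$ relevant intervals, and each point of $R$ lies in $L+1$ slabs. For each relevant interval, apply the induction hypothesis to the projection of the points of $R$ in its slab, and multiply the resulting regions by the interval. This gives $O_s((|R|+1)L^{s-3})$ free regions.

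The last side of a free orthant is a union of at most $L$ dyadic intervals. Each of them is relevant, or lies in a relevant interval whose slab is free. In both cases the projected orthant avoids the projected points of that relevant slab. So the corresponding part of the orthant is covered by at most $L^{s-4}$ regions.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}}

Use Section~\ref{sec:hard} with $w=1$, and write $W=W_{k,r}(\eps)$. We prove $W\ge D/(2\beta^{r-2})$, so we may assume $W\le D$. For every $I\in X^a$ fix a network $g_I$ of size at most $W$ that $\eps$-approximates $f_I$.

\paragraph{Ranks.} Note that $|X|+|Y|\le2N$. Let $h$ be an input of $g_I$ or a unit other than the output. For $v\in X\cup Y$, let $h^I(v)\in\{0,\dots,2N-1\}$ be the number of distinct values that $h$ takes on test inputs and that are smaller than $h(z(v))$. For the output unit $h$, let $h^I(v)$ instead be the number of distinct levels smaller than $\lambda(v)$. The ranks of the inputs and of the output do not depend on $I$.

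Let $h$ be a unit with arguments $h_1,\dots,h_r$. If $x\in I$ and $y$ misses $I$, then
\begin{equation}\label{eq:rank}
h_i^I(x)\le h_i^I(y)\text{ for all }i\quad\Longrightarrow\quad h^I(x)\le h^I(y).
\end{equation}
For a unit other than the output this is monotonicity. For the output, monotonicity gives $g_I(z(x))\le g_I(z(y))$, and Lemma~\ref{lem:target} with $J=I$ then gives $\lambda(x)\le\lambda(y)$.

Put $L=\log(4N)\le\beta$. In the grid $\{0,\dots,2^L-1\}^{r+1}$ define
\[
V_h^I(x)=\bigl(h_1^I(x),\dots,h_r^I(x),\,2N-h^I(x)\bigr),\qquad
V_h^I(y)=\bigl(h_1^I(y),\dots,h_r^I(y),\,2N-1-h^I(y)\bigr).
\]
Let $B_h^I$ be the list of the $V_h^I(y)$ for the boxes $y$ that miss $I$. By \eqref{eq:rank}, for $x\in I$ the orthant with corner $V_h^I(x)$ contains no entry of $B_h^I$.

\paragraph{Sketches.} Apply Lemma~\ref{lem:cover} to each $B_h^I$, with $s=r+1$, $M=|Y|$ and $K=\beta^{2k}\le|Y|$. The total number of regions, over all units of $g_I$, is at most
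\[
Z=C\,D\,\frac{|Y|}{K}\,\beta^{r-1}=\frac{C D^2\beta^{r-1}N}{qK}.
\]
The \emph{sketch} of $I$ consists of the wiring of $g_I$ and the family of regions of each unit. A region, or the wiring of one unit, takes $O(\beta)$ bits. By \eqref{eq:par} we have $D^2\beta^r\le\beta^{2k-1}$. So a sketch takes $O(N/(q\beta))$ bits, and for large $\beta$ there are at most $2^{a/8}$ sketches. Hence the lists in some large family $\I$ all have the same sketch.

Let $A$ be as in Lemma~\ref{lem:large} and fix $J\in\I$. For each $x\in A$ choose a list $I_x\in\I$ that contains $x$. For each unit $h$, let $x$ \emph{select} at most $\beta^{r-2}$ regions of $h$ that cover the orthant with corner $V_h^{I_x}(x)$.

\paragraph{Locating an incidence.} Let $x\in A$, let $y$ miss $J$, and suppose that $x\in y$. Write $I=I_x$. The networks $g_I$ and $g_J$ have the same wiring. By \eqref{eq:inc}, the inequality $h^I(x)\le h^J(y)$ holds for every input $h$ and fails for the output. Let $h$ be the first unit at which it fails. It holds for all arguments of $h$, so
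\[
V_h^I(x)\le V_h^J(y).
\]
Therefore $V_h^J(y)$ lies in a region of $h$ that $x$ has selected. Charge the incidence $(x,y)$ to this region of this unit.

\paragraph{Counting.} Fix a region of a unit $h$, and let $S$ be the set of points that selected it. The region belongs to the sketch of $J$, so it contains $V_h^J(y)$ for at most $K$ boxes $y$ that miss $J$. By Lemma~\ref{lem:net}, at most $|S|+K^2$ incidences are charged to it. The sizes $|S|$ add up to at most $W\beta^{r-2}N$. Lemma~\ref{lem:large} now gives
\[
\tfrac34DN\le W\beta^{r-2}N+ZK^2 .
\]
By \eqref{eq:par},
\[
\frac{ZK^2}{DN}=\frac{CD\beta^{r-1}K}{q}\le C\beta^{k/2+k+2k-4k}\le\frac14
\]
for large $\beta$. Hence $W\ge D/(2\beta^{r-2})$, and \eqref{eq:par} completes the proof.\qed

\subsection{The upper bound in Theorem~\ref{thm:main}}

This proof and the next adapt the simulations of \cite{HP} and are included for completeness.

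Put $\gamma=\beta+1$ and take $2^\gamma$ equally spaced points on each axis, including $0$ and $1$. Their spacing is at most $\eps$. A monotone function that agrees with $f\in\M_k$ on this grid is an $\eps$-approximation, because on each cell both functions lie between the values at the lowest and highest corners. We index the grid by $\{0,\dots,2^\gamma-1\}^k$.

For functions on the grid, say that $h_1,\dots,h_r$ \emph{determine} $h$ if $h(z)\le h(\tilde z)$ whenever $h_i(z)\le h_i(\tilde z)$ for all $i$. In that case $h=\Phi(h_1,\dots,h_r)$ for the continuous monotone function
\[
\Phi(v)=\max_z\bigl(h(z)-\Lambda\max_i\,(h_i(z)-v_i)_+\bigr),\qquad v\in\R^r,
\]
with $\Lambda$ large. For an integer $j$, called the \emph{tag}, write $\langle j,v\rangle=\Lambda' j+v$. We take $\Lambda'$ so large that the finitely many pairs in use are ordered lexicographically.

We show by induction on $k\ge r$ that one wiring with $T_k=O(\gamma^{k-r})$ units computes every monotone function on the grid, given suitable units. Clearly $T_r=1$. For $k>r$ write $z=(u,z')$.

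Let $\pi$ be a non-decreasing integer function of $u$, and let $f_j$ be monotone functions of $z'$. Then $\langle\pi(u),f_{\pi(u)}(z')\rangle$ can be computed with $T_{k-1}+k-1$ units. To see this, take the networks for the $f_j$, which share one wiring, and let $h^{(j)}$ be the input or unit $h$ in the $j$-th network. Replace $h$ by $\langle\pi(u),h^{(\pi(u))}(z')\rangle$. Each tagged input costs one binary unit. Each tagged unit is determined by its tagged arguments: unequal tags decide the comparison, and for equal tags the original unit does.

For $0\le\ell\le\gamma$ put $\pi_\ell=\lfloor u/2^\ell\rfloor$ and
\[
F_\ell=\langle\pi_\ell,f(z)\rangle,\qquad
G_\ell=\bigl\langle\pi_\ell,\ f(2^\ell\pi_\ell+2^{\ell-1},z')\bigr\rangle\quad(\ell\ge1).
\]
The previous paragraph computes $F_0$ and every $G_\ell$. We claim that $F_{\ell-1}$ and $G_\ell$ determine $F_\ell$. Suppose that both are no larger at $z$ than at $\tilde z$. If $\pi_\ell$ differs at the two points, or if $\pi_{\ell-1}$ agrees, then $F_\ell(z)\le F_\ell(\tilde z)$ at once. Otherwise $u<\mu\le\tilde u$, where $\mu=2^\ell\pi_\ell+2^{\ell-1}$, and
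\[
f(z)\le f(\mu,z')\le f(\mu,\tilde z')\le f(\tilde z).
\]
This proves the claim. Since $F_\gamma=f$, we get $T_k\le(\gamma+1)(T_{k-1}+k)$.\qed

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
The lower bound is Theorem~\ref{thm:main} with $r=2$. For the upper bound it suffices to simulate a binary unit $h=\Phi(h_1,h_2)$ on the grid with $O(\gamma)$ weights.

Write the rank of $h(z)$ among the distinct values of $h$ with $k\gamma$ bits, and let $e_j(z)$ be the integer formed by the leading $j$ bits. Then $e_0=0$, every $e_j$ is determined by $h_1,h_2$, and $e_{k\gamma}$ determines $h$. For fixed $j$ put
\[
\varphi_i(v)=-\min\{h_2(z): e_{j+1}(z)\ge2i+1,\ h_1(z)\le v\},
\]
where an empty minimum is read as $1+\max h_2$. Each $\varphi_i$ is non-decreasing, and $e_{j+1}\ge2i+1$ holds exactly when $h_2+\varphi_i(h_1)\ge0$.

The weighted sum $\langle e_j,h_1\rangle$ determines $H=\langle e_j,\varphi_{e_j}(h_1)\rangle$. Since $e_{j+1}\in\{2e_j,2e_j+1\}$, the sum $H+h_2$ determines $e_{j+1}$. So each bit costs two neurons and four non-negative weights.
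\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
For $k=2r-1$, Theorem~\ref{thm:main} gives $W_{k,r}(\eps)\ge c\beta/(\log\beta)^{r-1}$, which tends to infinity. So for every $j\ge1$ there are $\eps_j>0$ and $f_j\in\M_k$ such that $f_j$ has no $\eps_j$-approximation of size at most $j$. Let $p_j$ be a tensor-product Bernstein polynomial of $f_j$ within $\eps_j/2$ of $f_j$. It is monotone on the cube.

Let $E_j=[2^{-j},2^{1-j}]$. Choose a smooth function $\chi_j$ that equals $0$ to the left of $E_j$, equals $1$ to its right, and increases strictly on $E_j$. Put
\[
F(z)=\sum_{j\ge1}\delta_j\,p_j\bigl(\chi_j(z_1),\dots,\chi_j(z_k)\bigr),
\]
with $\delta_j>0$ so small that the $j$-th term has $C^j$ norm at most $2^{-j}$. Then $F$ is smooth and monotone. On the cube $E_j^k$ all terms except the $j$-th are constant.

Suppose that $F$ is a uniform limit of networks of size at most $W$. Take $j=W+k$ and one such network within $\delta_j\eps_j/2$ of $F$. Apply the inverse of $\chi_j|_{E_j}$ to each input, using $k$ more units, and shift and rescale the output unit. The result has size at most $j$ and is within $\eps_j/2$ of $p_j$. It is therefore an $\eps_j$-approximation of $f_j$, a contradiction.
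\end{proof}

\subsection{Proof of Theorem~\ref{thm:probe}}

\paragraph{Lower bound.} The architecture approximates both constants $0$ and $1$, so $t\ge1$. If $n<3$ in Section~\ref{sec:hard}, then $\beta/\log(\beta w)$ is bounded in terms of $k$ and there is nothing more to prove. Otherwise we show $t>D/8$. Suppose that $t\le D/8$, and for each list $I$ fix $\theta_I$ such that $g_{\theta_I}$ is an $\eps$-approximation of $f_I$.

Let $x\in I$, let $y$ miss $J$, and let $x\in y$. We claim:
\begin{quote}
$(*)$\quad Some position at which $\theta_I$ and $\theta_J$ differ is read both in evaluating $g_{\theta_I}(z(x))$ and in evaluating $g_{\theta_J}(z(y))$.
\end{quote}
If not, one vector $\theta$ agrees with $\theta_I$ on the positions read in the first evaluation and with $\theta_J$ on those read in the second. Lemma~\ref{lem:target} gives $g_\theta(z(x))>g_\theta(z(y))$. Since $z(x)\le z(y)$, this contradicts the monotonicity of $g_\theta$.

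We run $4t+1$ rounds. We maintain a set $R$ of positions and a family $\I$ of lists whose parameter vectors agree on $R$, with $|\I|\ge2^{-w|R|}N^a$. Initially $R$ is empty and $\I=X^a$. Put $h=\lfloor q/(4t)\rfloor\ge q/(8t)$.

In each round let $A$ be the set of points occurring in $\I$, and for $x\in A$ choose $I_x\in\I$ containing $x$. For a position $j\notin R$, let $S_j$ be the set of $x\in A$ such that the evaluation of $g_{\theta_{I_x}}(z(x))$ reads $j$. Then $\sum_j|S_j|\le tN$. Call $j$ \emph{popular} if $|S_j|\ge h^2/2$. At the end of the round, add the popular positions to $R$, and keep the lists that have the most common tuple of values at these positions.

A round has at most $2tN/h^2\le128t^3N/q^2$ popular positions. So at all times
\[
w|R|\le\frac{640\,wt^4N}{q^2}\le\frac{N}{64q}=\frac a8,
\]
because $t\le D/8$ and $q\ge10wD^4$ by \eqref{eq:par}. Thus $\I$ is always large.

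Let $J$ be a list that survives all rounds, and consider any one round. By Lemma~\ref{lem:large} and $(*)$, at least $\frac34DN$ incidences $(x,y)$ can be assigned a position $j\notin R$ such that $x\in S_j$ and the evaluation of $g_{\theta_J}(z(y))$ reads $j$. We discard two kinds of them.
\begin{itemize}
\item \emph{The box $y$ contains fewer than $h$ points of $S_j$.} The evaluation at $z(y)$ reads at most $t$ positions. So there are at most $th|Y|\le DN/4$ such incidences.
\item \emph{The box $y$ contains at least $h$ points of $S_j$, and $j$ is not popular.} Fix such a $j$. Suppose that $\ell$ boxes contain at least $h$ points of $S_j$, and that they have $e$ incidences with $S_j$. If $\ell\ge h$, then Lemma~\ref{lem:net} applied to $h$ of them gives $h^2\le|S_j|+h^2/2$, which would make $j$ popular. So $\ell<h$, and $\ell^2\le\ell h\le e$. Lemma~\ref{lem:net} now gives $e\le|S_j|+e/2$, that is, $e\le2|S_j|$. Summing over $j$, there are at most $2tN\le DN/4$ such incidences.
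\end{itemize}
At least $DN/4$ incidences remain, and their positions are popular. Each box has $q$ incidences. So for at least $|Y|/4$ boxes $y$, the evaluation of $g_{\theta_J}(z(y))$ reads a position that is popular in this round.

No position is popular in two rounds. The $|Y|$ evaluations under $\theta_J$ therefore make at least $(4t+1)|Y|/4>t|Y|$ reads in total, a contradiction.

\paragraph{Upper bound.} We use a dyadic filter in the spirit of \cite{SS}. For a sequence $v(0),\dots,v(2^\beta)$, put $v^*(0)=v(0)$ and $v^*(2^\beta)=\max\{v(0),v(2^\beta)\}$. For the midpoint $\mu$ of a dyadic interval $[l,u]$, define recursively
\[
v^*(\mu)=\operatorname{median}\{v^*(l),v(\mu),v^*(u)\}.
\]
The sequence $v^*$ is non-decreasing, and it equals $v$ if $v$ is non-decreasing. Each of its entries depends on at most $\beta+2$ entries of $v$. Moreover, $v\le\tilde v$ implies $v^*\le\tilde v^*$.

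Let $\theta$ be a table of $w$-bit integers indexed by $\{0,\dots,2^\beta\}^k$. Apply the operation along each axis in turn, and call the result $\theta^*$. By the last property, each step preserves monotonicity along the earlier axes. So
\[
g_\theta(z)=2^{-\beta}\bigl(1+\theta^*(\lfloor2^\beta z\rfloor)\bigr)
\]
is monotone for every $\theta$, and it reads $(\beta+2)^k$ parameters.

For $f\in\M_k$ take $\theta(p)=\lfloor2^\beta f(2^{-\beta}p)\rfloor$, which fits in $\beta+1$ bits. Then $\theta^*=\theta$. With $p=\lfloor2^\beta z\rfloor$ we have $\theta(p)\le2^\beta f(z)\le\theta(p)+2$. Hence $|g_\theta-f|\le2^{-\beta}\le\eps$.\qed

\end{document}
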